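\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Zp}{\mathbb Z_p}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{dfn}[theorem]{Definition}

\begin{document}
\title{Homomorphisms to a fixed digraph with a weak near unanimity polymorphism in matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a fixed digraph with a weak near unanimity polymorphism. We give a deterministic algorithm that finds a homomorphism from an $n$-vertex digraph to $H$, or reports that there is none, in time $\mathcal O(n^\omega)$. Here $\omega$ is any number above the exponent of matrix multiplication, for example $2.372$, and the hidden constant depends on $H$. For any fixed finite relational structure with such a polymorphism the bound is $\mathcal O(N^\omega)$, where $N$ counts variables and constraints. Feder, Kinne, Murali and Rafiey stated the exponent $4$ for digraphs. Bodirsky recently proved, for all such structures, the exponents $6$ for decision and $7$ for search, up to logarithmic factors. Our algorithm makes no singleton tests. It only tests the strong components of an implication digraph, and their total size is linear.
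\end{abstract}

\section{Introduction}

A \emph{homomorphism} from a digraph $G$ to a digraph $H$ is a map $V(G)\to V(H)$ that sends arcs to arcs. With $H$ fixed, $HOM(H)$ is the problem of deciding whether an input $G$ has such a map. Hell and Ne\v set\v ril \cite{HN} classified its complexity for undirected $H$. Replacing $H$ by a finite relational structure $\mathcal H$ gives the \emph{constraint satisfaction problem} $CSP(\mathcal H)$. Feder and Vardi \cite{FV} conjectured that each of these problems is in $P$ or is $NP$-complete, and they reduced the conjecture to digraphs.

A $k$-ary \emph{polymorphism} of $H$ is a homomorphism $\phi:H^k\to H$. For $k\ge2$ it is a \emph{weak near unanimity} (weak NU) polymorphism if $\phi(a,\dots,a)=a$ and
\[
\phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b)
\]
for all $a,b$. If the core of the target has no such polymorphism, the problem is $NP$-complete \cite{BJK,MM}. Bulatov \cite{B17} and Zhuk \cite{Z20} proved that otherwise it is in $P$.

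The exponents in their time bounds grow with the size of the target. Feder, Kinne, Murali and Rafiey \cite[Theorem 1.1]{FKMR} stated the bound $\mathcal O(|G|^4|H|^{k+4})$. Recently Zhuk \cite{Z26} showed that singleton tests based on arc consistency and on higher affine relaxations solve all the tractable cases. From that work Bodirsky \cite{Bod} derived the bounds $\widetilde{\mathcal O}(|H|^{\mathcal O(|H|)}N^6)$ for decision and $\widetilde{\mathcal O}(|H|^{\mathcal O(|H|)}N^7)$ for search, where $N$ is the input length.

We lower the exponent to that of Gaussian elimination. Fix a number $\omega$ larger than the matrix multiplication exponents of $\mathbb Q$ and of the finite prime fields. Then $\omega>2$, and $\omega=2.372$ is admissible \cite{ADW}. Time is measured on a word RAM.

\begin{theorem}\label{main}
Let $H$ be a fixed digraph with a weak NU polymorphism. There is a deterministic algorithm that, given a digraph $G$ with $n$ vertices, finds a homomorphism from $G$ to $H$ or reports that none exists, in time $\mathcal O(n^\omega)$.
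\end{theorem}

The bound holds however many arcs $G$ has. The proof also covers other targets.

\begin{theorem}\label{general}
Let $\mathcal H$ be a fixed finite structure with finitely many relations and a weak NU polymorphism. The decision and search versions of $CSP(\mathcal H)$ can be solved deterministically in time $\mathcal O(N^\omega)$, where $N$ is the number of variables plus the number of constraints.
\end{theorem}

Thus, unless $P=NP$, every such problem in $P$ can be solved in time $\mathcal O(N^\omega)$. Sparse linear systems over $\mathbb Z_2$ are a special case. An exponent below that of matrix multiplication would therefore solve them deterministically faster than by fast elimination. Randomized algorithms do this \cite{Wie}, but we know of no deterministic one.

\paragraph{High Level View} A singleton test fixes the image of one vertex, propagates this choice, and solves a relaxation. One round of such tests solves about $n$ large systems and may delete a single value. We test only sub-instances that a solution must use at all of their vertices or at none. Their total size is $\mathcal O(n)$, and a failed test on $s$ vertices deletes at least $s$ values. If small sub-instances are tested first, the deletions pay for the work.

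\paragraph{Preprocessing} We keep lists and pair lists, together with a digraph of implications between statements of the form ``the image of $v$ lies in $B$''. Statements in one strong component are equivalent. We delete every value or pair that distinguishes two of them.

\paragraph{After Preprocessing} Each strong component defines a sub-instance. For each small prime we relax it to a problem over a nilpotent Maltsev algebra, which is solved with a bounded number of matrix operations. Most of the paper proves that these few tests suffice (Theorem \ref{structure}). Zhuk's irreducibility and Bulatov's block-minimality require \emph{every value} of certain sub-instances to extend to a solution. We only know that each sub-instance has \emph{one} solution, and Lemma \ref{key} shows how to work with that.

\subsection{Relation to earlier work}

The improvement is in the dependence on the input. Our constant is a computable but very fast growing function of the target, much worse than those in \cite{FKMR,Bod}. We use no result of \cite{FKMR,Z26,Bod}. Further concurrent announcements of algorithms are reported in \cite{Z26}; we have not examined them.

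Our main tool is Zhuk's theory of strong subuniverses \cite{Z24}, quoted in Theorem \ref{zhuk}. Weakening constraints and arguing on tree coverings also come from \cite{Z20,Z24}, and Lemma \ref{safe} adapts a lemma of \cite{Z24} to a weaker consistency notion. Grouping variables by centralizers follows Bulatov \cite{B17}. Polynomial retractions of instances go back to Mar\'oti \cite{Mar} and are used in \cite{B17}. A reduction to nilpotent algebras of prime power order appears in \cite{Z26}, where the test for them is joint work with Barto and Kompatscher. Our relaxation plays the role of that test and of the word test of \cite{Bod}. Lemma \ref{diff} is a form of a standard commutator construction (see \cite{Wil}), and Lemma \ref{layered} is a minimal set argument in the manner of \cite{HM}. The implication digraph generalizes the one for 2-SAT \cite{APT}. Condition (C1) below is essentially Brady's weak consistency \cite{Bra}, which descends from the Prague instances of Barto and Kozik. The representation in Lemma \ref{solver} is related to that of Bulatov and Dalmau \cite{BD}.

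\section{Necessary Definitions}

All algebras are finite and idempotent, so congruence classes are subuniverses. A \emph{polynomial} is a term operation with some arguments fixed; it is unary unless we say otherwise. An operation $m$ is \emph{Maltsev} if $m(a,b,b)=m(b,b,a)=a$. A reflexive binary relation closed under a Maltsev operation is an equivalence relation.

\begin{dfn}[network]
A \emph{network} $I$ consists of a finite multigraph without loops, a nonempty finite set $A_x$ for each node $x$, a set $A_e$ for each edge $e$, and a surjection $f_{e,x}:A_x\to A_e$ for each end $x$ of $e$. Its \emph{size} is $\sum|A_x|+\sum|A_e|$. For $s\in\prod A_x$ put $s_{e,x}=f_{e,x}(s_x)$. We call $s$ a \emph{solution} if $s_{e,x}=s_{e,y}$ for every edge $e=xy$. The network is \emph{algebraic} if its sets are algebras with a common weak NU term and its maps are homomorphisms.
\end{dfn}

A \emph{lift} of a walk assigns an element of $A_x$ to each visit of a node $x$, so that consecutive elements have the same image on the edge between them. If the walk $\pi$ starts at $x$ and $B\subseteq A_x$, then $B+\pi$ is the set of last elements of lifts that start in $B$. We write $-\pi$ for the reverse walk and write concatenation additively.

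\begin{dfn}[consistent]
A network is \emph{consistent} if for all nodes $x$, nonempty $B\subseteq A_x$, and closed walks $\pi,\kappa$ at $x$:
\begin{enumerate}[(C1)]
\item if $B+\pi+\kappa\subseteq B$, then $B$ meets $B+\pi$;
\item if $B+\pi-\pi=B$, then $B+\pi=B$.
\end{enumerate}
\end{dfn}

\begin{dfn}[block, good network]
Let $\Gamma$ be a connected subgraph, and let $I|\Gamma$ be the restriction of $I$ to it. A \emph{block} over $\Gamma$ is a maximal set of pairs $(x,a)$, with $x\in\Gamma$ and $a\in A_x$, joined by lifts of walks in $\Gamma$. A block is itself a network on $\Gamma$. A network is \emph{good} if it is consistent and every block, over every $\Gamma$, has a solution.
\end{dfn}

In particular a good network has a solution. A \emph{morphism} between networks on the same multigraph is a family of maps between corresponding sets that commutes with the $f_{e,x}$. It need not preserve operations. An \emph{image} of $I$ is its image under a morphism. Powers and disjoint unions of networks on the same multigraph are formed set by set.

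\begin{dfn}[$p$-layered algebra]
Let $p$ be a prime. An algebra $(A;m)$ with $m$ Maltsev is \emph{$p$-layered} if there are congruences $A^2=\alpha_0\supseteq\dots\supseteq\alpha_c$, with $\alpha_c$ the equality relation, and homomorphisms $\delta_i$ from $\alpha_{i-1}$ to vector spaces over $\Zp$ with the operation $x-y+z$, such that $\delta_i^{-1}(0)=\alpha_i$.
\end{dfn}

Finite products of $p$-layered algebras are $p$-layered. Fix a number $d$. Let $\mathbf N_p$ be the product of all $p$-layered algebras with at most $d$ elements, one of each isomorphism type. Let $F_p(B)$ be the algebra of terms in $m$ with variables in $B$, where terms that define the same operation on $\mathbf N_p$ are identified. It is a subalgebra of a finite power of $\mathbf N_p$. A map $B\to B'$ acts on it by renaming variables.

\begin{dfn}[$p$-solution]
A \emph{$p$-solution} of a network is a family $\tau_x\in F_p(A_x)$ with $f_{e,x}(\tau_x)=f_{e,y}(\tau_y)$ for every edge $e=xy$.
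\end{dfn}

Every solution is a $p$-solution, and morphisms carry $p$-solutions to $p$-solutions.

\paragraph{Strong subuniverses} The following notions are from \cite[Section 2]{Z24}. A nonempty subuniverse $C$ \emph{absorbs} $B$ if some term $t$ satisfies $t(C,\dots,C,B,C,\dots,C)\subseteq C$ for every position of $B$. It is \emph{BA} if $t$ can be chosen binary. It is \emph{central} if it absorbs $B$ and, for $a\in B\setminus C$, the subalgebra generated by $(\{a\}\times C)\cup(C\times\{a\})$ omits $(a,a)$. Both properties pass to nonempty inverse images under any homomorphism. An algebra with no proper subuniverse of either kind is \emph{BA and center free}.

Call a relation \emph{$\sigma$-saturated} if it is closed under replacing entries by $\sigma$-related ones. A congruence $\sigma$ of $A$ is \emph{irreducible} if there is a least $\sigma$-saturated subalgebra $\sigma^*$ of $A^2$ properly containing $\sigma$. It is \emph{linear} if in addition $\sigma^*$ is a congruence and, for one prime $p$, the classes of $\sigma^*/\sigma$ can be given group structures $\Zp^{\,j}$ so that the union of their relations $x_1-x_2=x_3-x_4$ is a subalgebra. All operations are then affine maps on products of these classes. The other irreducible congruences are called \emph{PC}.

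A \emph{bridge} from $\sigma_1$ to $\sigma_2$ is a subalgebra $\delta$ of $A^4$ with three properties. It is $\sigma_1$-saturated in the first two coordinates and $\sigma_2$-saturated in the last two. Its projections to these pairs of coordinates properly contain $\sigma_1$ and $\sigma_2$. Finally, $(a,b,a',b')\in\delta$ implies $a\,\sigma_1\,b\Leftrightarrow a'\,\sigma_2\,b'$. Put $\widetilde\delta=\{(a,b):(a,a,b,b)\in\delta\}$.

Let $\emptyset\ne C\subsetneq B$ be subuniverses of $A$. We call $C<B$ a \emph{step} on $B$
\begin{itemize}
\item of type \emph{BA} or \emph{central}, if $C$ is such a subuniverse of $B$;
\item of type \emph{S}, if $C$ contains a subuniverse that is both BA and central in $B$;
\item of type \emph{linear} or \emph{PC}, if $C$ is the intersection of $B$ with a class of such a congruence $\sigma$ of $A$, where $B^2\subseteq\sigma^*$ and $B/\sigma$ is BA and center free.
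\end{itemize}
Steps of the last two types are \emph{dividing}. A subset is \emph{strong} if it is reached from $A$ by a chain of zero or more steps.

\begin{theorem}[Zhuk {\cite[Sections 2.2 and 2.3]{Z24}}]\label{zhuk}
Let $A$ have a weak NU term, and let $f:A\to A'$ be a surjective homomorphism.
\begin{enumerate}[(Z1)]
\item A strong set with at least two elements has a BA, central, linear or PC step.
\item Images and inverse images under $f$ of strong sets are strong, and so are nonempty intersections of strong sets. The inverse image of a step is a step of the same type, given by the inverse image of the congruence if it is dividing. The image of a BA (central) subuniverse of $A$ is BA (central) in $A'$, possibly equal to $A'$.
\item Let $B$ be strong and suppose $f(B)$ has no step of type S. If $C$ is a nonempty intersection of linear steps on $B$, then $f(C)$ is $f(B)$ or an intersection of linear steps on $f(B)$.
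\item An irreducible $\sigma$ is linear if some bridge $\delta$ from $\sigma$ to $\sigma$ has $\widetilde\delta\supsetneq\sigma$.
\item Let $C_i<B_i$, $1\le i\le r$, be steps on strong sets, with $r\ge2$. Suppose $\bigcap_iC_i=\emptyset$ and $B_j\cap\bigcap_{i\ne j}C_i\neq\emptyset$ for all $j$. Then one of the following holds: all steps are BA; $r=2$ and both are central; $r=2$ and both are PC with the same congruence; all are linear, and any two of their congruences $\sigma_i,\sigma_j$ are joined by a bridge with $\widetilde\delta=\sigma_i\circ\sigma_j$.
\end{enumerate}
\end{theorem}

We also use Zhuk's form of the \emph{Absorption Theorem} of Barto and Kozik \cite{BK} (see \cite{Bra,Z24}). If $A$ and $B$ have a common weak NU term and are BA and center free, then a subdirect subalgebra of $A\times B$ that is connected as a bipartite graph equals $A\times B$.

An algebra is \emph{affine} if its operations are affine maps of an abelian group and $x-y+z$ is a term operation. In the presence of a weak NU term, the first requirement implies the second \cite{HM}. The subalgebras of an affine algebra are cosets. They and its quotients are affine, and it has no proper absorbing subuniverse.

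\section{Algorithm}

Fix a finite set $D$ with a $k$-ary weak NU operation $\phi$, and put $d=|D|^2$. The input has $n$ variables, lists $L(v)\subseteq D$, and pair lists $L(u,v)=L(v,u)^{-1}\subseteq D^2$, all closed under $\phi$. We identify $L(v,v)$ with the equality relation on $L(v)$. We seek a map $g$ with $(g(u),g(v))\in L(u,v)$ for all $u,v$, and we solve this problem in time $\mathcal O(n^\omega)$.

For Theorem \ref{main}, take $D=V(H)$ and let the pair lists record the arcs of $G$. For Theorem \ref{general}, let $D$ be the $r$-th power of the universe of $\mathcal H$, where $r$ is the largest arity. Make each constraint a variable that ranges over its tuples, padded by repeating the last entry. The old variables range over constant tuples, and the pair lists enforce agreement.

The lists define a network $I(L)$, provided they are nonempty and each $L(u,v)$ projects onto $L(u)$ and $L(v)$. It has a node $v$ with set $L(v)$ for each variable, and a node $\{u,v\}$ with set $L(u,v)$ for each pair of distinct variables. The node $\{u,v\}$ is joined to $u$ and to $v$ by edges with sets $L(u)$ and $L(v)$.

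\paragraph{PreProcessing} The \emph{implication digraph} has vertices $(v,B)$ for all variables $v$ and all $B\subseteq D$. It has an arc from $(u,B)$ to $(v,C)$ if $b\in C$ for every $(a,b)\in L(u,v)$ with $a\in B$. As lists shrink, arcs are only added. \textsc{PreProcessing} applies two rules for as long as possible.
\begin{enumerate}[(R1)]
\item Delete $a$ from $L(u)$ if, for some $v$, no pair of $L(u,v)$ starts with $a$. Delete all pairs that use a value missing from its list.
\item If $(u,B)$ and $(v,C)$ are in one strong component, delete from $L(u,v)$ each $(a,b)$ for which exactly one of $a\in B$ and $b\in C$ holds. The case $u=v$ is included.
\end{enumerate}

\paragraph{Component instances} After \textsc{PreProcessing}, take a strong component. Let $W$ be the set of variables $v$ for which it contains some $(v,B)$ with $B\cap L(v)\neq\emptyset$. By (R2), the set $K(v)=B\cap L(v)$ does not depend on the choice of $B$. If $W\ne\emptyset$, the \emph{component instance} $(W,K)$ has these lists and the pair lists $L(u,v)\cap(K(u)\times K(v))$. By (R1) and (R2) it defines a network $I(K)$.

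\begin{algorithm}[ht]
\caption{The decision algorithm}\label{alg}
\begin{algorithmic}[1]
\Function{Reduce}{$L$}
\State \Call{PreProcessing}{$L$}\label{start}
\If{some list is empty} \textbf{return} ``no solution''\EndIf
\ForAll{component instances $(W,K)$, in order of increasing $|W|$}
\If{$I(K)$ has no $p$-solution for some prime $p\le d$}
\State delete $K(v)$ from $L(v)$ for all $v\in W$, and go to line \ref{start}
\EndIf
\EndFor
\State \textbf{return} the closures $\overline L$ of the lists and pair lists under $\phi$ \Comment{a solution exists}
\EndFunction
\end{algorithmic}
\end{algorithm}

The lists need not stay closed under $\phi$ during the run. The answer is known before $\phi$ is used.

\subsection{Example}

The following instances resemble Willard's example discussed in \cite{FKMR}. Take a connected system of parity equations with three variables each. Enlarge the domain to $\{0,1,2\}$, and let every constraint also allow $(2,2,2)$. The constant map $2$ is a solution, so a test of the whole instance always passes. However, the statements ``this variable or constraint does not use $2$'' imply one another. Unless \textsc{PreProcessing} has refuted them, they define a component instance. Evaluating a $2$-solution of that instance in $\mathbb Z_2$ solves the parity system. Hence, if the system is inconsistent, one failed test removes $0$ and $1$ everywhere.

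\section{Proof of Theorem \ref{main}}

Lemma \ref{pre} and Theorem \ref{structure} show that Algorithm \ref{alg} answers correctly, and Lemma \ref{time} bounds its running time. Section \ref{search} constructs a solution within the same bound. Together they prove Theorems \ref{main} and \ref{general}.

\subsection{PreProcessing and List Update}

\begin{lemma}\label{closure}
Let $I$ be consistent.
\begin{enumerate}
\item The blocks of a power of $I$ are the products of blocks of $I$. If $I$ is algebraic, so are its blocks.
\item Restrictions, blocks, powers, disjoint unions and images of consistent networks are consistent. On consistent networks these constructions preserve the properties ``every block has a solution'' and ``every block has a $p$-solution''.
\end{enumerate}
\end{lemma}
\pf (1) Let $\pi$ be a closed walk in $\Gamma$. The sets $\{a\}+j(\pi-\pi)$ increase with $j$, and by (C2) their limit is fixed by $\pi$. So two elements of $A_x$ in one block are joined by a lift of some $j(\pi-\pi)$. Along such a walk every element can return to itself. In a power we can therefore change one coordinate at a time. Applying operations to lifts now shows that the blocks over $\Gamma$ cut $A_x$ into the classes of a congruence.

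(2) Only powers and images need an argument. Let $B$ be a set of tuples with $B+\pi+\kappa\subseteq B$, and let $\bar a\in B$. Choose $j\ge1$ so that the relation defined by the walk $j(\pi+\kappa)$ equals its own square, and put $B_i=\{a_i\}+j(\pi+\kappa)$. Then $\prod B_i\subseteq B$, and each $B_i$ meets $B_i+\pi$ by (C1). This gives (C1) for the power. If $B+\pi-\pi=B$, then $B$ is a union of products of the limits considered in (1), which gives (C2).

Let $B'$ be a set in an image of $I$, and let $B$ be its inverse image. If $B'+\pi+\kappa\subseteq B'$, then $B+\pi+\kappa\subseteq B$, and (C1) follows. If $B'+\pi-\pi=B'$, then $B+\pi=B$, so $B'\subseteq B'+\pi$. The same inclusion holds for the complement $B''$ of $B'$. As $B'+\pi$ and $B''+\pi$ are disjoint, (C2) follows.

Each block of an image contains the image of a block, and a product of solvable blocks is solvable. Given $p$-solutions $\tau,\tau'$ of two blocks, replace each variable $a$ of $\tau_x$ by the term $\tau'_x((a,b)_b)$. This commutes with renaming, so it gives a $p$-solution of the product. \qed

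\begin{lemma}\label{pre}
No deletion in Algorithm \ref{alg} loses a solution. If the algorithm returns $\overline L$, then $\overline L$ is contained in the input lists, $I(\overline L)$ is consistent, and each block of $I(\overline L)$ has a $p$-solution for every prime $p\le d$.
\end{lemma}
\pf The arcs of the implication digraph are true implications about solutions, which justifies (R2). A solution that uses $K(v)$ for one $v\in W$ restricts to a solution of $(W,K)$. This justifies the deletion after a failed test.

Let $L$ be the final lists. We claim that in $I(L)$, if $B+\pi\subseteq B'$ and $B'+\kappa\subseteq B$ for closed walks at $x$, then $B=B'$. Taking $B'=B+\pi$ gives (C1) and (C2).

If $x$ is a variable, the claim is (R2). Let $x$ be a pair. If both walks are trivial there is nothing to prove, and if just one is trivial we may replace it by the other. Say $\pi$ leaves $x$ to the variable $u_1$ and returns from $u_2$, while $\kappa$ leaves to $u_3$ and returns from $u_4$. Let $C_1,\dots,C_4$ be the sets reached at those moments, starting from $B$ along $\pi$ and from $B'$ along $\kappa$. Their inverse images $\widehat C_i$ in $A_x$ satisfy
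\[
\widehat C_4\subseteq B\subseteq\widehat C_1,\qquad \widehat C_2\subseteq B'\subseteq\widehat C_3 .
\]
So the four vertices $(u_i,C_i)$ are in one strong component. By (R2) the $\widehat C_i$ are equal, and $B=B'$.

Now take a block of $I(L)$ over $\Gamma$, where we may assume $\Gamma$ has an edge. Its sets at the variables of $\Gamma$ imply one another, so they belong to one component instance. Restrict a $p$-solution of that instance to $\Gamma$. At a pair node that is a leaf of $\Gamma$, instead rename the variables of the neighbor's term along a right inverse of the projection. This gives a $p$-solution of the block.

Finally, $I(\overline L)$ arises from $I(L)$ by repeatedly taking the image of the $k$-th power under $\phi$, so Lemma \ref{closure} applies. The input lists contain $\overline L$ because they are closed under $\phi$. \qed

\subsection{Labels and Strands}

In this subsection and the next, all algebras have a weak NU term, and all networks are algebraic and consistent.

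Let $\sigma$ be irreducible. Its \emph{label} $\zeta(\sigma)$ is the largest congruence $\rho$ such that
\begin{equation}\label{tc}
t(\bar a,\bar c)\ \sigma\ t(\bar b,\bar c)\iff t(\bar a,\bar c')\ \sigma\ t(\bar b,\bar c')
\end{equation}
for all terms $t$ and all tuples with $\bar a\,\sigma^*\,\bar b$ and $\bar c\,\rho\,\bar c'$ coordinatewise. It exists because such congruences are closed under joins. It contains $\sigma$, and it commutes with inverse images under surjective homomorphisms. The label of a dividing step is the label of its congruence.

If $(a,b)\notin\sigma$, then by the minimality of $\sigma^*$,
\begin{equation}\label{gen}
\text{every pair in $\sigma^*$ equals $(g(a),g(b))$ modulo $\sigma$, for some polynomial $g$.}
\end{equation}
Hence it is enough to require (\ref{tc}) for one fixed pair $(a,b)\in\sigma^*\setminus\sigma$ in place of $(\bar a,\bar b)$.

\begin{lemma}\label{labels}
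If $\sigma$ is linear, then $\sigma^*\subseteq\zeta(\sigma)$. If $\sigma$ is PC, then $\zeta(\sigma)=\sigma$. Irreducible congruences joined by a bridge $\delta$ with $\widetilde\delta$ reflexive have the same label.
\end{lemma}
\pf The first statement holds because operations are affine on products of classes of $\sigma^*/\sigma$. For the second, the quadruples occurring in (\ref{tc}) with $\rho=\zeta(\sigma)$, saturated by $\sigma$, form a bridge with $\widetilde\delta\supseteq\zeta(\sigma)$. Now use (Z4).

For the third, project $\delta\cap(\sigma_1^*\times A^2)$ to its last two coordinates. The result is $\sigma_2$-saturated and properly contains $\sigma_2$, so it contains $\sigma_2^*$. Thus $\delta$ has a tuple $(a,b,a',b')$ with $(a,b)\in\sigma_1^*\setminus\sigma_1$ and $(a',b')\in\sigma_2^*\setminus\sigma_2$. It also contains all constant tuples. So $t(a,\bar c)\,\sigma_1\,t(b,\bar c)$ if and only if $t(a',\bar c)\,\sigma_2\,t(b',\bar c)$. \qed

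For $\sigma$ linear with label $\zeta$, let $\Delta$ be the least congruence of the algebra $\sigma^*$ that identifies coordinatewise $\sigma$-related pairs, and identifies $(c,c)$ with $(c',c')$ whenever $c\,\zeta\,c'$. For a $\zeta$-class $K$, the quotient map $h:\sigma^*\cap K^2\to M=(\sigma^*\cap K^2)/\Delta$ is the \emph{difference map}.

\begin{lemma}\label{diff}
\begin{enumerate}
\item $M$ is affine, with a group annihilated by a prime $p\le|A|$. Its zero can be chosen so that $h(a,b)=0$ if and only if $a\,\sigma\,b$. Within a $\sigma^*$-class, $h(b,b')=h(a,b')-h(a,b)$.
\item Let $(a,b)\in\sigma^*\setminus\sigma$, and let $Z\subseteq A$ meet every $\zeta$-class. Every element of $M$ has the form $h(t(a,\bar c),t(b,\bar c))$ with the entries of $\bar c$ in $Z$.
\end{enumerate}
\end{lemma}
\pf We may assume that $\sigma$ is equality. Then $\Delta$ is the transitive closure of the relation between the left and right pairs in (\ref{tc}). So $\Delta$-related pairs lie in the same $\zeta$-class, and the diagonal of $K$ is one $\Delta$-class, which we call $0$. With (\ref{gen}), this also proves (2).

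The product of the $\sigma^*$-classes is affine, so some term $m$ is $x-y+z$ on each class. Let $u,v\in\sigma^*\cap K^2$. From $m(v_1,v_1,v_1)=m(v_1,v_2,v_2)$ and (\ref{tc}) we get $m(u_2,v_1,v_1)=m(u_2,v_2,v_2)$. Therefore
\[
m(u,v,v)=m\big(u,(v_1,v_1),(v_1,v_1)\big)\ \Delta\ m\big(u,(u_1,u_1),(u_1,u_1)\big)=u.
\]
The other identity is symmetric, so $m$ is Maltsev on $M$.

Let $P,P'\subseteq K$ be $\sigma^*$-classes, and let $P''$ be the class containing $m(P,P',P')$. Then $h(P''\times P'')$ contains $m(h(P\times P),0,0)=h(P\times P)$ and $m(0,0,h(P'\times P'))=h(P'\times P')$. Hence $M=h(P\times P)$ for some class $P$, and $M$ is a quotient of the affine algebra $P^2$. The last formula in (1) follows from $m((a,b'),(a,b),(b,b))=(b,b')$. \qed

\begin{lemma}\label{persist}
Let $P_0\supseteq\dots\supseteq P_r$ be nonempty algebras, and let $R$ be a congruence of $P_0$. Suppose that each $P_{i+1}$ either contains a BA or central subuniverse of $P_i$, or is a class of a congruence $\alpha_i\supseteq R\cap P_i^2$ of $P_i$ with $P_i/\alpha_i$ BA and center free. Let $g:R\to M$ be a surjective homomorphism, where either
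\begin{enumerate}[(a)]
\item $M$ is affine and $g$ is constant on the diagonal, or
\item $M=Q^2$ with $Q$ BA and center free, and $g(u,u')=(\psi u,\psi u')$ for a homomorphism $\psi:P_0\to Q$.
\end{enumerate}
Then $g(R\cap P_r^2)=M$.
\end{lemma}
\pf In both cases $M$ is BA and center free. For (b), a BA or central subuniverse of $Q^2$ has full first projection and full fibers.

Assume $g(R\cap P_i^2)=M$. Let $C$ be BA or central in $P_i$. Then $R\cap(C\times P_i)$ has the same property in $R\cap P_i^2$, and $R\cap C^2$ has it in $R\cap(C\times P_i)$. By (Z2) both map onto $M$.

For a step of the other kind, let $T=P_i/\alpha_i$. It suffices to show that the subdirect relation
\[
\{(u/\alpha_i,\,g(u,u')):(u,u')\in R\cap P_i^2\}
\]
equals $T\times M$. By the Absorption Theorem, it is enough that it contains $T\times\{z\}$ for some $z$. This is clear in (a). In (b), any two elements of $Q$ have a common neighbor in the relation $\{(u/\alpha_i,\psi u):u\in P_i\}$. So that relation is $T\times Q$, and any $z=(a,a)$ works. \qed

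\paragraph{Strands} Consider the pairs $(x,\rho)$ with $\rho$ a congruence of $A_x$. Join $(x,\rho)$ and $(y,\rho')$ along $e=xy$ if $\rho$ and $\rho'$ are the inverse images of one congruence of $A_e$. The connected components are the \emph{strands}. A congruence of $A_e$ determines a strand that uses $e$.

A walk $\pi$ along a strand takes a class $B$ to a class $B+\pi$, and $B+\pi-\pi=B$. By (C2), a walk that returns to its first node fixes every class. So a strand has at most one congruence $\rho_x$ at each node. We use the same letter $\Sigma$ for the strand and for the subgraph formed by its nodes and edges. An edge $e$ at a node $x\in\Sigma$ belongs to $\Sigma$ exactly when $\ker f_{e,x}\subseteq\rho_x$.

A strand is \emph{full} if its subgraph is the whole multigraph. It then amounts to a partition of the set of blocks over that multigraph. In a good network, each class of a full strand therefore contains a value of some solution.

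\subsection{Conflicts in Good Networks}

A \emph{condition} requires $s_x\in C$, where $C$ is a strong subset of $A_x$ given with a chain of steps. We write $\cF+C$ for a family $\cF$ of conditions with one more added. To \emph{relax} a family is to shorten some of its chains, dropping those that become empty. A \emph{conflict} is an unsatisfiable family all of whose proper relaxations are satisfiable. The \emph{steps of a conflict} are the last steps of its chains. A \emph{witness} for such a step is a solution of the family with that step removed.

In a solvable network every unsatisfiable family relaxes to a nonempty conflict. If $C<B$ is a step and $\cF+B$ is satisfiable, then every conflict obtained by relaxing $\cF+C$ has this step.

A \emph{tree over $I$} is a finite tree with a graph homomorphism to the multigraph of $I$. It inherits sets and maps from $I$, and its solutions form a subdirect product. A family is \emph{tree-satisfiable} if it is satisfiable on every tree, with each condition imposed at all copies of its node. On a tree, the copies of a condition may be relaxed independently.

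A \emph{box} $Y$ consists of one condition $Y_x$ for each node. It is \emph{stable} if $f_{e,x}(Y_x)=f_{e,y}(Y_y)$ for all edges $e=xy$. On a tree, every value in a stable box extends to a solution in the box.

\begin{lemma}\label{tree}
The steps of a conflict on a tree are all BA, or all linear, or are exactly two central steps, or exactly two PC steps. In the dividing cases their labels lie in one strand of $I$. In the PC case they are not two copies of the same step.
\end{lemma}
\pf A single condition is satisfiable. Pull the steps back to the algebra $X$ of solutions on the tree, and apply (Z5). In the dividing cases, Lemma \ref{labels} shows that the labels at any two of the nodes, say $u$ and $v$, pull back to one congruence $\rho$ of $X$.

Suppose two solutions agree on an edge of the path from $u$ to $v$. Splicing them at that edge gives a solution that agrees with the first at $u$ and with the second at $v$. So they are $\rho$-related. Thus $\rho$ comes from a congruence on each edge of the path, and the path runs along a strand.

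For two copies of one PC step this path is a closed walk, so it fixes every class. A witness for either copy would then satisfy both. \qed

Call a step $C<B$ at $x$ \emph{safe} if it is BA, or PC, or central with $C\cap(C+\pi)\ne\emptyset$ for all closed walks $\pi$ at $x$.

\begin{lemma}\label{safe}
Let $Y$ be a stable box. If $C<Y_x$ is safe, then $Y+C$ is tree-satisfiable. If $Y_x$ has a BA, central or PC step, then it has a safe one.
\end{lemma}
\pf Since $Y$ is stable, a conflict obtained from $Y+C$ on a tree has at least two copies of the step $C<Y_x$. If the step is BA, the absorbing binary term applied to the witnesses of two copies satisfies the whole conflict. Otherwise, by Lemma \ref{tree}, the conflict consists of just two copies. That lemma excludes this for PC steps, and safety excludes it for central steps.

Now suppose that $Y_x$ has central steps, none of them safe. Write $+_Y$ for $+$ with lifts confined to $Y$. By (Z2) it takes central subuniverses to central subuniverses. On the proper central subuniverses of $Y_x$, consider reachability by $+_Y$ along closed walks, and choose $C$ in a terminal class. Take $\pi$ with $C\cap(C+\pi)=\emptyset$. Then $C'=C+_Y\pi$ is disjoint from $C$, and $C'+_Y\kappa=C$ for some closed walk $\kappa$.

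By (C1) for $\bigcup_{i\ge0}(C+i(\pi+\kappa))$, some walk $i(\pi+\kappa)-\pi-j(\pi+\kappa)$ has a lift from $C$ to $C$. It has no such lift inside $Y$, because $C\cap C'=\emptyset$. Regard this walk as a tree, and impose $Y$ everywhere and $C$ at its two ends. A resulting conflict has both central steps, and hence nothing else. But the lift satisfies these two conditions, a contradiction. \qed

For a minimal nontrivial congruence $\theta$ of an edge algebra $A_e$, let $I/\theta$ be $I$ with $A_e$ replaced by $A_e/\theta$. It is a smaller image of $I$ with the same node algebras. We call its solutions \emph{weak solutions}. The next lemma is the core of the proof.

\begin{lemma}\label{key}
Let $\cF$ be a conflict in a good network $I$.
\begin{enumerate}
\item[$(\alpha)$] No step of $\cF$ has type S. If $\cF$ is tree-satisfiable, all its steps are linear.
\item[$(\beta)$] If one step of $\cF$ is dividing, then all are, and their labels lie in one strand.
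\item[$(\gamma)$] Let $\theta$ be a minimal congruence and $\sigma$ a linear congruence of $A_e$, with $\theta\not\subseteq\sigma$. If $\cF$ is satisfiable in $I/\theta$, then all its steps are linear, with labels in the strand of $\zeta(\sigma)$.
\end{enumerate}
\end{lemma}

We use induction on the size of $I$. We first prove two claims, which the induction applies to smaller networks. Call a tuple $s$ \emph{strong} if every $\{s_x\}$ is strong.

\begin{claim}\label{cons}
Let $I$ be a good network whose conflicts all satisfy $(\alpha)$. Let $\cG$ be a satisfiable family, with solution set $P$. Then $P$ contains a strong solution. Moreover, let $C<B$ be a step on a strong subset of $A_x$, with $u_x\in B$ for all $u\in P$.
\begin{enumerate}
\item If the step has type S, or if it is not linear and $\cG+C$ is tree-satisfiable, then $\cG+C$ is satisfiable.
\item If the step is dividing with congruence $\sigma$, the image of $P$ in $A_x/\sigma$ is BA and center free.
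\end{enumerate}
\end{claim}
\pf Part (1) is immediate from $(\alpha)$. Take a minimal satisfiable box inside the conditions of $\cG$. By (Z2) it is stable. It has no dividing step, since we could choose the class that contains a solution. It has no BA or central step, by Lemma \ref{safe} and (1). By (Z1) it is a single strong solution.

For a linear step, the image in (2) is affine. For a PC step, suppose the image misses a class $E$ that meets $B$. By (1), $\cG+(B\cap E)$ relaxes to a conflict on a tree. By Lemma \ref{tree}, this conflict consists of a copy of the new step and one PC step from the chains of $\cG+B$, whose congruence is in the strand of $\sigma$. All members of $P$ satisfy the latter step, so they agree modulo $\sigma$ at $x$. The image is thus $B/\sigma$ or a singleton. \qed

\begin{claim}\label{edge}
Suppose that $I/\theta$ is good and that its conflicts all satisfy $(\alpha)$. Let $\cF$ be a family that is tree-satisfiable in $I$ and satisfiable in $I/\theta$, but not in $I$. Then $A_e$ has a linear congruence $\sigma$ with $\theta\not\subseteq\sigma$.
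\end{claim}
\pf Suppose not. Then on every edge, the two values of a weak solution are related by every linear congruence. Choose a minimal box $Y$ inside the conditions of $\cF$ that is tree-satisfiable in $I$ and contains a weak solution $s$.

We first show that $Y$ is stable in $I$. Otherwise $f_{e',z}(Y_z)\not\subseteq f_{e',z'}(Y_{z'})$ for some edge $e'=zz'$. In a chain for the set on the right, let $C<B$ be the first step with $f_{e',z}(Y_z)\not\subseteq C$. Add the condition $f_{e',z}^{-1}(C)$ at $z$. This preserves tree-satisfiability, because a copy of $z'$ can be attached to each copy of $z$. If the step is linear, $s$ satisfies the new condition. If not, some weak solution in $Y$ satisfies it by Claim \ref{cons}(1). This contradicts minimality.

By Lemma \ref{safe} and Claim \ref{cons}(1), no $Y_z$ has a BA, central or PC step. Hence the images $Y_{e'}$ on the edges have no step of type S. For each node or edge $z$, let $Y'_z$ be the intersection of $Y_z$ with all linear steps on $Y_z$ that contain the value of $s$. On an edge, both values of $s$ give the same set. Linear steps on $Y_{e'}$ pull back to linear steps on $Y_z$, so $f_{e',z}(Y'_z)\subseteq Y'_{e'}$. By (Z3) equality holds.

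Thus $Y'$ is a stable box containing $s$, and so $Y'=Y$. There are therefore no linear steps either, and by (Z1) all $Y_z$ are singletons. Being stable, $Y$ is a solution of $I$ satisfying $\cF$, a contradiction. \qed

\paragraph{Boundary conditions} Let $\Sigma$ be a strand. Let $s$ be a strong tuple whose two values agree on each edge outside $\Sigma$. For every node $z\in\Sigma$ and every edge $e'\notin\Sigma$ at $z$, take the condition $f_{e',z}^{-1}(s_{e',z})$, with a chain pulled back from $A_{e'}$. Call this family $\partial_\Sigma s$. It has two properties.
\begin{enumerate}[(B1)]
\item A solution of $I|\Sigma$ that satisfies $\partial_\Sigma s$, extended by $s$ on the other nodes, solves $I$.
\item No dividing step in the chains of $\partial_\Sigma s$ has its label in $\Sigma$, since that label contains $\ker f_{e',z}$.
\end{enumerate}

\noindent\textbf{Proof of Lemma \ref{key}$(\gamma)$.} Let $e=xy$ and $\zeta=\zeta(\sigma)$, and let $\Sigma$ be the strand of $\zeta$. By Lemma \ref{closure} and induction, the lemma holds for $I/\theta$ and for all proper restrictions of $I$.

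The relation $\sigma\circ\theta\circ\sigma$ contains $\sigma^*$, so $\theta\cap\sigma^*$ is nontrivial. By minimality, $\theta\subseteq\sigma^*$ and $\theta\cap\sigma$ is trivial. For a weak solution $u$ put $\hat u=(u_{e,x},u_{e,y})\in\sigma^*$. Then $u$ is a solution of $I$ exactly when $\hat u\in\sigma$. By Claim \ref{cons}, some strong weak solution $s$ satisfies $\cF$.

Suppose first that $\Sigma$ is not full. By (B1), the conditions of $\cF$ on $\Sigma$ together with $\partial_\Sigma s$ are unsatisfiable in $I|\Sigma$. Relax them to a conflict $\cF'$ of $I|\Sigma$. Since $s$ satisfies $\cF'$, induction shows that its steps are linear with labels in $\Sigma$. By (B2), $\cF'$ is a relaxation of $\cF$. It is unsatisfiable in $I$, so $\cF'=\cF$ and we are done.

From now on $\Sigma$ is full. Let $K$ be the $\zeta$-class of $s_{e,x}$, which is strong by (Z2). We also write $K$ for the condition $u_{e,x}\in K$. It is satisfiable in $I$, because $I$ is good. Let $h$ be the difference map of $K$, with range $M$. For weak solutions $u$ satisfying $K$, put $h(u)=h(\hat u)$.

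Relax $\cF$ as far as possible to a family $\cF'$ with $\cF'+K$ unsatisfiable in $I$. Then $\cF'$ is nonempty. Let $C<B$, at a node $z$, be the last step of any one of its chains. \emph{It suffices to show that this step is linear with label $\zeta_z$.} Indeed, a solution satisfying $C$ is then $\zeta_z$-related to $s$ at $z$, so it satisfies $K$. Hence $\cF'$ alone is unsatisfiable, and $\cF'=\cF$.

Let $\cG$ be $\cF'+K$ with $C$ relaxed to $B$. It is satisfiable in $I$. We use the following observation.
\begin{quote}
$(\dagger)$ Suppose a family implies $K$ and $B'$, and is satisfiable in $I$. If it still has a weak solution after a BA or central step $C'<B'$ is added, then it is still satisfiable in $I$.
\end{quote}
To see this, note that $h$ maps the old weak solutions onto an affine algebra containing $0$. The image of the new weak solutions absorbs this algebra, so it equals it.

By $(\dagger)$ our step is not BA or central. Nor has it type S. Otherwise $C$ contains a set $C'$ that is both BA and central in $B$. Then $C'<B$ also has type S, so $\cG+C'$ has a weak solution by Claim \ref{cons}(1), and $(\dagger)$ applies. So the step is dividing. Let $\eta$ be its congruence and $\rho$ its label, and let $\Sigma'$ be the strand of $(z,\rho)$.

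Moreover, $\cG$ has a strong solution $r$ in $I$. A minimal satisfiable box inside $\cG$ is stable and has no dividing step. It has no BA or central step by Lemma \ref{safe}, Claim \ref{cons}(1) for $I/\theta$, and $(\dagger)$. So by (Z1) it is a single tuple.

\medskip\noindent\textbf{Case 1.} $\Sigma'$ is not full. By (B1), the conditions of $\cF'+K$ on $\Sigma'$ together with $\partial_{\Sigma'}r$ are unsatisfiable in $I|\Sigma'$. Relax them to a conflict. It has our step, since $r$ satisfies everything else. By $(\beta)$ for $I|\Sigma'$ and (B2), it uses no boundary condition. So $s$ satisfies it, which forces $e\in\Sigma'$. Now $(\gamma)$ for $I|\Sigma'$ shows that our step is linear with label $\zeta_z$.

\medskip\noindent\textbf{Case 2.} $\Sigma'$ is full. Both $r$ and $s$ satisfy $\cG$, and $(r_z,s_z)\in\eta^*\setminus\eta$. Call two weak solutions $\lambda$-related if they are related by $\zeta$ on $e$, and by the congruence of each dividing step in the chains of $\cG$ at the node of that step. This is a congruence, and $r\,\lambda\,s$.

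Take a term $t$ and a tuple $\bar c$ of solutions of $I$. Put $q=t(r,\bar c)$ and $q'=t(s,\bar c)$. Then $q$ is a solution, $q'$ is a weak solution, and $q\,\lambda\,q'$. We prove
\begin{equation}\label{same}
q_z\ \eta\ q'_z\iff q'\text{ is a solution of }I.
\end{equation}
In both directions we start with the set $P_0$ of weak solutions of one condition, and then impose the steps of some chains in order. Claim \ref{cons} for $I/\theta$ shows that the resulting sets have the form required in Lemma \ref{persist}. Its first part handles type S, and its second part handles dividing steps. By a \emph{translate} of $(q,q')$ we mean a pair $(t'(q,\bar c'),t'(q',\bar c'))$, where $\bar c'$ consists of solutions of $I$. As both strands are full, solutions of $I$ represent all classes of $\zeta$ and of $\rho$.

Suppose that $q_z\,\eta\,q'_z$ but $q'$ is not a solution. Let $P_0$ be the set of weak solutions satisfying $K$. Let $R$ consist of the $\lambda$-related pairs in $P_0$ that are $\eta$-related at $z$, and put $g(u,u')=h(u')-h(u)$. By Lemma \ref{diff}(2) for the pair $\hat q'$, the translates of $(q,q')$ that lie in $R$ already give all of $M$. Impose the chains of $\cF'$ and apply Lemma \ref{persist}(a). The values of $h$ on the weak solutions of $\cF'+K$ form a coset whose differences exhaust $M$. So they include $0$, and $\cF'+K$ is satisfiable in $I$, a contradiction.

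Conversely, suppose that $q'$ is a solution but $(q_z,q'_z)\notin\eta$. Let $R'$ consist of the $\lambda$-related pairs $(u,u')$ with $\hat u\,\Delta\,\hat u'$. It contains all translates of $(q,q')$. Define $P_0$, $R$ and $g$ as follows.
\begin{itemize}
\item If $\eta$ is PC, put $Q=B/\eta$. Let $P_0$ be the set of weak solutions with $u_z/\eta\in Q$, let $R=R'\cap P_0^2$, and let $g(u,u')=(u_z/\eta,u'_z/\eta)$. Since $\rho=\eta$, (\ref{gen}) shows that translates of $(q,q')$ give all of $Q^2$.
\item If $\eta$ is linear, let $K'$ be the $\rho$-class containing $B$, with difference map $h'$. Let $P_0$ be the set of weak solutions with $u_z\in K'$. Let $R$ consist of the pairs in $R'\cap P_0^2$ that are $\eta^*$-related at $z$, and let $g(u,u')=h'(u_z,u'_z)$. By Lemma \ref{diff}(2), $g$ is onto the range of $h'$.
\end{itemize}
In each case $P_0$ is defined by a strong subset of $A_z$, by (Z2). Impose the chains of $\cG$, and finally the equation $h(u)=0$. The last restriction is allowed in Lemma \ref{persist}, because $h$ has an affine image and is constant on $R$-classes. We arrive at the set $P$ of solutions of $\cG$ in $I$.

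If $\eta$ is PC, the lemma shows that $P$ maps onto $B/\eta$. If $\eta$ is linear, it shows that the differences of the coset $\{h'(r_z,u_z):u\in P\}$ exhaust the range of $h'$. So this coset contains $h'(r_z,s_z)$. Either way some $u\in P$ has $u_z\,\eta\,s_z$. Then $u$ satisfies $\cF'+K$, a contradiction. This proves (\ref{same}).

Now compare, for all terms $t$, the relations on $A_z$ and on $A_e$ given by
\[
t(r_z,\bar c)\ \eta\ t(s_z,\bar c)\qquad\text{and}\qquad t(s_{e,x},\bar c)\ \sigma\ t(s_{e,y},\bar c).
\]
The largest congruences that saturate them are $\rho$ and $\zeta$, respectively. Both strands are full, so these relations depend only on the blocks containing the entries of $\bar c$. Every block has a solution, so by (\ref{same}) they are the same relations on blocks. Each of the two strands gives a congruence on both $A_z$ and $A_e$, and maximality yields $\rho=\zeta_z$.

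Finally, $r_z$ and $s_z$ are $\zeta_z$-related but not $\eta$-related. So $\rho\neq\eta$, and $\eta$ is linear by Lemma \ref{labels}.

\medskip\noindent\textbf{Proof of $(\alpha)$ and $(\beta)$.} If $\cF$ is unsatisfiable on some tree, relax it there to a conflict. This conflict has a copy of every step of $\cF$, since otherwise the witness of that step would satisfy it. Lemma \ref{tree} gives both statements.

Let $\cF$ be tree-satisfiable. Some $A_e$ is nontrivial, as otherwise $\cF$ would be satisfiable. Choose a minimal congruence $\theta$ of $A_e$. If $\cF$ is unsatisfiable in $I/\theta$, it is a tree-satisfiable conflict there. Induction then applies, because each strand of $I/\theta$ lies in a strand of $I$. Otherwise use Claim \ref{edge} and $(\gamma)$. \qed

Claim \ref{cons} now applies to every good algebraic network.

\subsection{Correctness Proof for the Reduce Algorithm}

A \emph{$\phi$-algebra} has a single basic operation $\phi$, which is a $k$-ary weak NU operation. A \emph{$\phi$-network} is an algebraic network of $\phi$-algebras with at most $d$ elements each.

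Suppose a nontrivial $\phi$-algebra is affine over a group annihilated by $p$. Then $\phi=\sum\lambda_ix_i$ for endomorphisms $\lambda_i$, and the weak NU identities give $\lambda_1=\dots=\lambda_k$ and $k\lambda_1=1$. Hence
\begin{equation}\label{avg}
p\nmid k\quad\text{and}\quad\phi(x_1,\dots,x_k)=k^{-1}(x_1+\dots+x_k).
\end{equation}
For $p\nmid k$, make $\Zp$ a $\phi$-algebra by (\ref{avg}). The \emph{weight} of an expression $t(x,\bar c)$ is the coefficient of $x$ when $t$ is interpreted in $\Zp$. A polynomial may have expressions of several weights. Weights multiply under composition.

We use the standard fact that a finite algebra with an operation that is injective in each argument (a \emph{quasigroup}) has a Maltsev term. Indeed, put $x\cdot z=\phi(x,z,y,\dots,y)$. Both divisions are terms by finiteness, and $(x/(y\backslash y))\cdot(y\backslash z)$ is Maltsev.

\begin{lemma}\label{layered}
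Let $A$ be a $\phi$-algebra and $p\nmid k$. Suppose that no polynomial $g$ of weight $1$ satisfies $g(\beta)\subseteq\alpha$ for congruences $\alpha\subsetneq\beta$. Then every polynomial of nonzero weight is a permutation, so $A$ is a quasigroup. Moreover, $(A;m)$ is $p$-layered for every term $m$ that is Maltsev on $A$ and on $\Zp$.
\end{lemma}
\pf The hypothesis passes to quotients, and we use induction on $|A|$. Let $|A|>1$, and let $\mu$ be a minimal congruence. Choose a polynomial $\varepsilon=\varepsilon^2$ of weight $1$ with smallest image $U$. By hypothesis, $U$ contains distinct $\mu$-related elements $a,b$.

(i) \emph{A polynomial $g$ of nonzero weight is injective on $U$.} Otherwise a suitable power of $g\varepsilon$ contradicts the choice of $\varepsilon$.

In particular, $(U;\varepsilon\phi)\times\Zp$ is a quasigroup. Its Maltsev term gives a ternary polynomial $m'$ of $A$ that preserves $U$, is Maltsev on $U$, and has coefficients $1,-1,1$.

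(ii) \emph{A polynomial $g$ of weight $0$ has $g(a)=g(b)$.} Otherwise $(g(a),g(b))$ generates $\mu$. The pairs $(\varepsilon g_1g(a),\varepsilon g_1g(b))$, over all polynomials $g_1$, then connect $a$ to $b$. They form a reflexive relation on $U$ closed under $m'$, hence an equivalence relation. So some $g_2=\varepsilon g_1g$ fixes both $a$ and $b$. But then $m'(\varepsilon x,g_2x,a)$ has weight $1$ and identifies $a$ with $b$, contrary to (i).

(iii) \emph{If $g,g'$ have equal weight and agree at one of $a,b$, they agree at the other.} Say $g(a)=g'(a)$ and $g(b)\ne g'(b)$. The pair $(g(b),g'(b))$ generates $\mu$, so some $g_2=\varepsilon g_1$ separates it. Then $m'(g_2gx,\,g_2g'x,\,g_2g'b)$ has weight $0$ and separates $a$ from $b$, contrary to (ii).

By induction, $\varepsilon$ is the identity modulo $\mu$. So each $c\in A$ is joined to $\varepsilon(c)$ by a chain of sets $\{g(a),g(b)\}$. If one of $g(a),g(b)$ is in $U$, so is the other, by (iii) for $g$ and $\varepsilon g$. Hence $U=A$, and (i) gives the first assertion.

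As $A$ has a Maltsev term, $\mu$ is the set of all pairs $(g(a),g(b))$. Let $\delta(g(a),g(b))$ be the weight of $g$. This is well defined: if $g,g'$ agree at $a$ and $b$, then $m(gx,g'x,a)$ is not injective, so it has weight $0$. The map $\delta:\mu\to\Zp$ is a homomorphism, and by (i) and (ii) it vanishes exactly on the diagonal. Append it to the layers of $A/\mu$. \qed

For a $\phi$-network $I$ and $p\nmid k$, let $P(I)$ be the network whose sets consist of the polynomials of weight $1$ of the algebras of $I$. Its maps send a polynomial to the one it induces on the quotient. It is an image of a finite disjoint union of powers of $I$, under the maps $\bar c\mapsto t(\cdot,\bar c)$.

A \emph{retraction} of $I$ is a solution $\varepsilon$ of $P(I)$ with $\varepsilon_x^2=\varepsilon_x$ for all $x$. The image $\varepsilon(I)$, with the operations $\varepsilon\phi$, is again a $\phi$-network, and its solutions solve $I$. If $\varepsilon$ is not the identity we call it \emph{proper}; then $\varepsilon(I)$ is smaller than $I$.

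\begin{lemma}\label{retract}
If $P(I)$ is good and $I$ has no proper retraction, then some term $m$ is $x-y+z$ on $\Zp$ and makes every $(A_x;m)$ $p$-layered. In that case, evaluating a $p$-solution in these algebras gives a solution of $I$.
\end{lemma}
\pf Choose $\nu\geq1$ with $g^{2\nu}=g^\nu$ for all maps $g$ in $P(I)$. Let $E$ be the image of $P(I)$ under $g\mapsto g^\nu$. It is good by Lemma \ref{closure}. It is algebraic for the idempotent operations $\phi(g_1,\dots,g_k)^\nu$ and $g*g'=(gg')^\nu$, the first of which is a weak NU operation.

Suppose that a polynomial of $A_x$ of weight $1$ maps $\beta$ into $\alpha$, where $\alpha\subsetneq\beta$. Then $Z=\{g\in E_x:g(\beta)\subseteq\alpha\}$ is a nonempty subuniverse. It omits the identity, and it absorbs $E_x$ with respect to $*$. By Lemma \ref{safe} and Claim \ref{cons}(1), $E$ has a solution with value in $Z$ at $x$. This is a proper retraction, a contradiction.

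So Lemma \ref{layered} applies to every $A_x$. Take a Maltsev term $m$ of the quasigroup $\Zp\times\prod A_x$. Terms identified in $F_p$ agree on each $(A_x;m)$ and on its quotients. So evaluating each $\tau_x$, with every variable $a$ set to the element $a$, gives a solution. \qed

\begin{theorem}\label{structure}
If $I$ is a consistent $\phi$-network, and each block has a $p$-solution for every prime $p\le d$, then $I$ is good. In particular it has a solution.
\end{theorem}
\pf Take a counterexample of least size. By Lemma \ref{closure}, $I$ is a single block and has no solution, and its proper restrictions are good. Some $A_e$ is nontrivial. For a minimal congruence $\theta$ of $A_e$, the network $I/\theta$ is good. Claim \ref{edge}, with the empty family, gives a linear $\sigma$ with $\theta\not\subseteq\sigma$. As before, $\theta\subseteq\sigma^*$ and $\theta\cap\sigma$ is trivial. Let $s$ be a strong weak solution, and let $\Sigma$ be the strand of $\zeta(\sigma)$.

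If $\Sigma$ were not full, then by (B1) the family $\partial_\Sigma s$ would relax to a conflict in $I|\Sigma$. This contradicts Lemma \ref{key}$(\gamma)$ and (B2). So $\Sigma$ is full. As $I$ is a single block, $\zeta(\sigma)=A_e^2$. The difference map $h$ is thus defined on all of $\sigma^*$, and its range is nontrivial. By (\ref{avg}), terms act on this range with the same coefficients as on $\Zp$, for a prime $p\le d$ with $p\nmid k$.

We show that $P(I)$ is good for this $p$. Lemma \ref{closure} gives consistency and handles the blocks over proper subgraphs. Each power of $I$ is a single block. So every block of $P(I)$ over the whole multigraph contains the maps $g_z=t(\cdot,s_z,\dots,s_z)$, for all nodes $z$ and some term $t$ whose first coefficient is $1$. These maps agree on every edge other than $e$. At $a\in A_e$, the two induced maps take $\theta$-related values, and $h$ sends this pair of values to
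\[
t(0,h(\hat s),\dots,h(\hat s))=0,
\]
because the remaining coefficients of $t$ sum to $0$. The values are therefore also $\sigma$-related, and so equal. Thus $(g_z)$ solves the block.

If $I$ has a proper retraction $\varepsilon$, then $\varepsilon(I)$ has a solution, by Lemma \ref{closure} and minimality. Otherwise Lemma \ref{retract} turns a $p$-solution of $I$ into a solution. Both contradict the choice of $I$. \qed

\subsection{Running Time}

\begin{lemma}\label{solver}
For a component instance with $s$ variables, one can find a $p$-solution or report that none exists in time $\mathcal O(s^\omega)$.
\end{lemma}
\pf The unknowns are the $\tau_v\in F_p(K(v))$. Each pair node requires $(\tau_u,\tau_v)$ to lie in a subalgebra $R$, and there are boundedly many possible $R$. Closure under $m$ gives $R\circ R^{-1}\circ R=R$. For each $R$, regard its constraints as edges between a left and a right copy of the variables. A spanning forest then implies all the other constraints.

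After $\mathcal O(s^2)$ steps we thus have $\mathcal O(s)$ variables over $\mathbf N_p$ and $\mathcal O(s)$ constraints, each a subalgebra of a bounded power of $\mathbf N_p$. Use the layers $\alpha_i,\delta_i$, $1\le i\le c$, coordinatewise on powers. Since $m((a,b),(b,b),(b,b'))=(a,b')$, we have $\delta_i(a,b)+\delta_i(b,b')=\delta_i(a,b')$.

For a nonempty subalgebra $S$ of a power, $W_i(S)=\delta_i(\alpha_{i-1}\cap S^2)$ is a vector space. Given $u\in S$ and $w=\delta_i(a,b)\in W_i(S)$ with $a,b\in S$, the element $u'=m(b,a,u)\in S$ has $u\,\alpha_{i-1}\,u'$ and $\delta_i(u,u')=w$. A \emph{representation} of $S$ consists of an element $u^0\in S$, bases of the $W_i(S)$, and procedures $\textsc{Move}_i(u,w)$ that return some such $u'$. Each procedure must handle a batch of $\mathcal O(s)$ inputs in time $\mathcal O(s^\omega)$. The full power has a representation by table lookup.

\emph{Imposing a homomorphism.} Let $h:S\to\Zp^{\mathcal O(s)}$ be a homomorphism computable in time $\mathcal O(s)$. We construct a representation of $S'=h^{-1}(0)$, or find that $S'$ is empty. Put
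\[
Z_i=\{h(u')-h(u):(u,u')\in\alpha_{i-1}\cap S^2\},
\]
so that $Z_{c+1}=0$. The pairs $(\delta_i(u,u'),h(u')-h(u))$ form a subspace of $W_i(S)\times Z_i$. Its members with first entry $0$ form $\{0\}\times Z_{i+1}$. It therefore defines a surjective linear map $\Lambda_i:W_i(S)\to Z_i/Z_{i+1}$.

Move $u^0$ by every basis vector and evaluate $h$. This gives spanning sets of all $Z_i$ and matrices of all $\Lambda_i$. Fast elimination \cite{IMH} gives the kernels and linear right inverses of the $\Lambda_i$ in time $\mathcal O(s^\omega)$.

If $h(u)\in Z_i$, we can \emph{correct $u$ from level $i$}. For $j=i,\dots,c$, take $w$ with $\Lambda_j(w)=-h(u)+Z_{j+1}$, and replace $u$ by $\textsc{Move}_j(u,w)$. The result lies in $S'$ and is $\alpha_{i-1}$-related to the original $u$.

The set $S'$ is nonempty exactly when $h(u^0)\in Z_1$, and then correcting $u^0$ gives an element of it. Also $W_i(S')=\ker\Lambda_i$. The new $\textsc{Move}_i$ is the old one, followed by correction from level $i+1$. On a batch this takes at most $c$ old batch moves, at most $c$ matrix products, and $\mathcal O(s^2)$ further steps.

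\emph{Imposing the constraints.} Let $S_j$ be the set of assignments whose restriction to each constraint $R$ is $\alpha_j$-related to a member of $R$. Then $S_0$ is the full power and $S_c$ is the solution set. For $u\in S_{j-1}$, choose $a\in R$ with $a\,\alpha_{j-1}\,u|_R$, and put $h_R(u)=\delta_j(a,u|_R)+W_j(R)$. This is independent of $a$, and it is a homomorphism. It vanishes exactly when $u|_R$ is $\alpha_j$-related to a member of $R$.

So $S_j=h^{-1}(0)$ for the single homomorphism $h=(h_R)_R$ on $S_{j-1}$. We apply the construction $c$ times. Each time the constants grow by a bounded factor, and $c$ is fixed. \qed

\begin{lemma}\label{time}
Algorithm \ref{alg} runs in time $\mathcal O(n^\omega)$.
\end{lemma}
\pf Each list or pair list changes $\mathcal O(1)$ times. With a queue of changes, (R1) costs $\mathcal O(n^2)$ over the whole run. The implication digraph has $\mathcal O(n)$ vertices, and each change inserts $\mathcal O(1)$ arcs. Its strong components can be maintained deterministically under insertions in total time $\mathcal O(n^2\log n)$ \cite{BFGT}. We apply (R2) once to each pair of vertices, when their components merge, at total cost $\mathcal O(n^2)$.

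The sizes $|W|$ of the component instances sum to at most $2^{|D|}n$, and they can be listed and sorted in time $\mathcal O(n)$. Suppose a pass stops at an instance of size $s$. All instances tested in this pass have size at most $s$, so by Lemma \ref{solver} the pass costs $\mathcal O(ns^{\omega-1})$, which is $\mathcal O(n^{\omega-1}s)$. It deletes at least $s$ of the at most $|D|n$ list entries. All such passes together cost $\mathcal O(n^\omega)$. So does the one pass, if any, in which no test fails. \qed

\section{Finding a Homomorphism}\label{search}

Fixing the variables one at a time would cost another factor $n$. Instead we shrink all lists in each of boundedly many phases.

\begin{lemma}\label{round}
Let $I$ be a good $\phi$-network with a $p$-solution $\tau$, where $p\le d$ and $p\nmid k$. Then $I$ has a solution $s$ such that, for every node $x$ and every homomorphism $\ell:A_x\to\Zp$, the element $\ell(s_x)$ is the value of the term $\ell(\tau_x)$ in $(\Zp;x-y+z)$.
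\end{lemma}
\pf We use induction on the size. By Lemma \ref{closure}, $P(I)$ is good. If there is no proper retraction, take the solution given by Lemma \ref{retract}. If $\varepsilon$ is a proper retraction, then $\ell\varepsilon_x=\ell+c$ for a constant $c$, because $\varepsilon_x$ has weight $1$. From $\varepsilon_x^2=\varepsilon_x$ we get $c=0$. So $\ell$ restricts to a homomorphism on $\varepsilon_x(A_x)$, and we apply induction to $\varepsilon(I)$ and $\varepsilon(\tau)$. \qed

Suppose the instance has a solution. A \emph{phase} has three parts. Each keeps the instance solvable and leaves its lists closed under $\phi$.
\begin{enumerate}
\item Replace $L$ by $\textsc{Reduce}(L)$. By Theorem \ref{structure}, $I=I(L)$ is good.
\item Let $Y$ be the box consisting of all node sets of $I$. While some variable $v$ has a step $C<Y_v$ that is safe in $I$, replace $Y_v$ by $C$ and apply (R1) to $Y$. By (Z2), Lemma \ref{safe} and Claim \ref{cons}(1), $Y$ remains a satisfiable stable box of $I$. At the end, take $Y$ as the new lists.
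\item For each prime $p\le|D|$ with $p\nmid k$, replace $L$ by $\textsc{Reduce}(L)$ and compute a $p$-solution $\tau$ of $I(L)$ as in Lemma \ref{solver}. For each variable $v$ whose list has a surjective homomorphism to $\Zp$, choose one such $\ell_v$. Keep only the elements of $L(v)$ that $\ell_v$ maps to the value of $\ell_v(\tau_v)$. By Lemma \ref{round}, a solution survives all these restrictions together.
\end{enumerate}

\begin{lemma}
A phase takes time $\mathcal O(n^\omega)$, and it shrinks every list $L(v)$ with at least two elements.
\end{lemma}
\pf Parts 1 and 3 are covered by Lemmas \ref{solver} and \ref{time}. In part 2, steps are found by table lookup. A central step $C<Y_v$ is unsafe exactly when $(v,C)$ reaches $(v,D\setminus C)$ in the implication digraph of the lists that define $I$. One transitive closure, computed in time $\mathcal O(n^\omega)$, answers all these questions. There are $\mathcal O(n)$ steps, each found in time $\mathcal O(n)$, and (R1) costs $\mathcal O(n^2)$ in total.

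Suppose that $L(v)$ has at least two elements and is not shrunk in parts 1 and 2. By Lemma \ref{safe} it has no BA, central or PC step. By (Z1) it has a linear congruence $\sigma$ with $\sigma^*=L(v)^2$. By (\ref{avg}), it then has a homomorphism onto $\Zp$ for some $p\le|D|$ with $p\nmid k$. So it shrinks in part 3. \qed

After at most $|D|$ phases all lists are singletons, and they form a solution. This completes the proofs of Theorems \ref{main} and \ref{general}.

\end{document}
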